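# THE SHARP LAST-ITERATE RATE $n^{-1/8}$ OF SPLIT EXTRAGRADIENT METHODS FOR LIPSCHITZ PSEUDOCONTRACTIONS WITH OPTIMALLY TUNED CONSTANT STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two extragradient methods of Wang for the consistent split common fixed point problem in Hilbert spaces. The mappings are $L$-Lipschitz pseudocontractions with $L>1$, and the relaxation parameter of the second method is fixed. No constant stepsizes in Wang's range, even if chosen with knowledge of $n$, give the $n$th iterate a worst-case residual of smaller order than $n^{-1/8}$. Equal constant stepsizes attain this order exactly when they lie, up to constant factors, between $n^{-1/8}$ and $n^{-1/16}$. Both facts follow from estimates that are uniform in $n$ and in the stepsize. The lower bound already holds when the linear operator is the identity and one of the two mappings is linear.

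**Key Words and Phrases:** Split common fixed point problem, extragradient method, pseudocontractive mapping, last iterate, lower bound.

**2020 Mathematics Subject Classification:** 47J25, 47J20, 47H05, 65J15.

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point of a closed convex set whose image under a linear mapping lies in a second such set. Its standard solver is Byrne's CQ method [2]. Censor and Segal [5] replaced the two sets by fixed point sets. Their split common fixed point problem is to find

$$x\in S:=\operatorname{Fix}(U)\cap A^{-1}(\operatorname{Fix}(T)),\tag{1.1}$$

where $H,H_1$ are real Hilbert spaces, $U:H\to H$, $T:H_1\to H_1$, and $A:H\to H_1$ is bounded and linear. After rescaling we may assume $\|A\|\le1$.

Yao, Liou and Yao [16] treated (1.1) for $L$-Lipschitz hemicontractions, with stepsizes below $1/(1+\sqrt{1+L^2})$. Wang [15] enlarged the range to

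$$0<\tau,\lambda<\frac1{1+L}\tag{1.2}$$

by using Korpelevich's extragradient mapping [11],

$$\mathcal E_G(x)=x-G(x-Gx).$$

With constant parameters, his two methods are

$$\left[\begin{array}{l}y_k=\mathcal E_{\tau A^*(I-T)A}(x_k),\\ x_{k+1}=\mathcal E_{\lambda(I-U)}(y_k),\end{array}\right.\tag{1.3}$$

and, for $0<\alpha<1$,

$$\left[\begin{array}{l}y_k=x_k-\alpha A^*(I-\mathcal E_{\tau(I-T)})Ax_k,\\ x_{k+1}=\mathcal E_{\lambda(I-U)}(y_k).\end{array}\right.\tag{1.4}$$

The theorems of [15] concern weak convergence of $\{x_k\}$, and the larger range (1.2) is presented there as a gain in efficiency. We ask how small the choice of stepsizes can make the residual of $x_n$.

For hemicontractions there is no uniform rate (Example 2.3), so we consider pseudocontractions, for which $I-U$ and $I-T$ are monotone. The case of one monotone Lipschitz operator is well understood. The last extragradient iterate has residual $O(n^{-1/2})$, as shown by Gorbunov, Loizou and Gidel [10] and, with constraints, by Cai, Oikonomou and Zheng [3]. This order is sharp [8], and it is attained with a stepsize independent of $n$.

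For several operators used in turn or at random, the last-iterate rates in [7, 9] need a form of strong monotonicity or affine operators. Their estimates in the merely monotone case concern averages or best iterates. Chae, Yun and Kim [6] give a divergent example whose components are not monotone. We know of no published sharp last-iterate bound for two monotone operators with a common zero.

In this paper we give such a bound for (1.3) and (1.4), for fixed $L>1$ and $\alpha$. Let $R_n(\tau,\lambda)$ be the worst residual of $x_n$ over all $L$-Lipschitz pseudocontractive problems with a solution within distance one of $x_0$ (Definition 2.2). For $0<t<1$ put

$$\Phi_n(t)=\min\Big\{1,\ \max_{m\ge0}\ t^{m-1}n^{-1/2^{m+2}}\Big\},\tag{1.5}$$

where $m$ is an integer. We prove that

$$R_n(\tau,\lambda)\ge c\,\Phi_n(c'\min\{\tau,\lambda\}),\qquad R_n(\lambda,\lambda)\le C\,\Phi_n(C'\lambda).$$

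The first bound holds on the whole range (1.2), and the second holds when $C'\lambda<1$. The four positive constants depend only on $L$ and $\alpha$. In particular,

$$\inf_{\tau,\lambda}R_n(\tau,\lambda)\asymp n^{-1/8}.$$

Equal stepsizes attain this order only in a window that shrinks to zero as $n$ grows. Enlarging the stepsize range therefore does not improve the worst-case order of the last iterate.

Section 2 contains the definitions and two lemmas. Section 3 compares extragradient steps with implicit steps, and shows that they can reproduce certain non-monotone linear systems. The lower bound is proved in Section 4. Section 5 contains the upper bound and a decreasing stepsize rule that attains $O(n^{-1/8})$ without knowledge of $n$.

## 2. Preliminary

Throughout, $L>1$ and one of the two methods are fixed. For (1.4) we fix $\alpha\in(0,1)$, and for (1.3) we put $\alpha=1$. The stepsizes satisfy (1.2), and $n\ge1$.

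**Definition 2.1** A mapping $G:H\to H$ is *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$. A mapping $U$ is *pseudocontractive* if $I-U$ is monotone. It is *hemicontractive* if $\operatorname{Fix}(U)\neq\emptyset$ and $\langle x-Ux,x-z\rangle\ge0$ for all $x\in H$ and $z\in\operatorname{Fix}(U)$.

**Definition 2.2** Problem (1.1) is *admissible* if $\|A\|\le1$, $S\ne\emptyset$, and $U,T$ are $L$-Lipschitz pseudocontractions. The *residual* is

$$r(x)=\|x-Ux\|+\begin{cases}\|A^*(I-T)Ax\|&\text{for (1.3)},\\ \|(I-T)Ax\|&\text{for (1.4)}.\end{cases}$$

We write $R_n(\tau,\lambda)$ for the supremum of $r(x_n)$ over all admissible problems and all $x_0$ such that $\|x_0-z\|\le1$ for some $z\in S$.

The two residuals agree when $A=I$. Each is $2(1+L)$-Lipschitz and vanishes on $S$. Admissibility is preserved by the dilation that replaces $U,T$ by $U(t\,\cdot)/t$, $T(t\,\cdot)/t$. Hence

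$$r(x_n)\le R_n(\tau,\lambda)\|x_0-z\|\qquad\text{for all }x_0\in H,\ z\in S.\tag{2.1}$$

The next example explains the restriction to pseudocontractions.

**Example 2.3** Let $H=H_1=\mathbb R$, $A=T=I$, and

$$Ux=x-(L-1)\min\{x,\ \eta+|x-1|\}.$$

For $\eta>0$ this is an $L$-Lipschitz hemicontraction whose only fixed point is $0$. Fix $n$ and the stepsizes. Then $x_n$ depends continuously on $(\eta,x_0)$, vanishes if $x_0=0$, and equals $1$ if $(\eta,x_0)=(0,1)$. For small $\eta>0$, some $x_0\in[0,1]$ therefore gives $x_n=1/2$ and $r(x_n)=(L-1)/2$.

We need the following known interpolation lemma. It appears in [12], and it was used in [10] to show that $\mathcal E_G$ need not be nonexpansive.

**Lemma 2.4** *Let $\beta>0$, and let $\mathcal G\subset H\times H$ be a nonempty set such that*

$$\langle x-x',g-g'\rangle\ge\beta^{-1}\|g-g'\|^2\qquad\text{for all }(x,g),(x',g')\in\mathcal G.$$

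*Then $\mathcal G$ is contained in the graph of a monotone $\beta$-Lipschitz mapping on $H$.*

*Proof.* The hypothesis says that $x\mapsto x-2g/\beta$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [14], it has a nonexpansive extension $K:H\to H$. Take $\frac\beta2(I-K)$. □

**Lemma 2.5** *Put $\theta_m=n^{-1/2^{m+2}}$. Then $\Phi_n(t)\ge n^{-1/8}$ for all $t\in(0,1)$, and*

$$\Phi_n(t)=\begin{cases}1,&t\le\theta_0,\\ t^{m-1}\theta_m,&\theta_m\le t\le\theta_{m+1},\ m\ge0.\end{cases}$$

*Proof.* The term $m=1$ in (1.5) is $n^{-1/8}$. The ratio of the $m$th term to the preceding one is $t/\theta_m$, which is nonincreasing in $m$. This locates the largest term. □

## 3. Properties of extragradient steps

We first put both methods in one form. Let $G_2=\lambda(I-U)$, and let

$$\begin{aligned}&V=I,&&G_1=\tau A^*(I-T)A&&\text{for (1.3)},\\ &V=\sqrt\alpha A,&&G_1=\sqrt\alpha\,\tau(I-T)(\,\cdot\,/\sqrt\alpha)&&\text{for (1.4)}.\end{aligned}$$

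Then $\|V\|\le1$, and $G_1,G_2$ are monotone and $\ell$-Lipschitz, where

$$\ell=(1+L)\max\{\tau,\lambda\}<1.$$

A *sweep* from $x$ to $x^+$ consists of pairs $u=(u^1,u^2)$ and $v=(v^1,v^2)$ such that

$$v^1=G_1(Vx-u^1),\quad y=x-V^*v^1,\quad v^2=G_2(y-u^2),\quad x^+=y-v^2.$$

Pairs carry the Hilbert product norm. We use two kinds of sweep.

- A sweep is *explicit* if $u^1=G_1(Vx)$ and $u^2=G_2y$. This is one iteration of the method, and it satisfies $\|v-u\|\le\ell\|u\|$.
- A sweep is *implicit* if $u=v$. Since $\ell<1$, the contraction principle gives exactly one implicit sweep from each point.

The next lemma is a two-orbit form of the estimate of Solodov and Svaiter [13], who treat extragradient steps as inexact proximal steps.

**Lemma 3.1** *Let $\Delta$ denote the difference between corresponding quantities of any two sweeps. Then*

$$\|\Delta x^+\|^2+\|\Delta u\|^2\le\|\Delta x\|^2+\|\Delta(v-u)\|^2.\tag{3.1}$$

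*Moreover, every explicit or implicit sweep satisfies*

$$r(x)\le\frac{8\|u\|}{\sqrt\alpha\,\min\{\tau,\lambda\}}.\tag{3.2}$$

*Proof.* Monotonicity gives $\langle\Delta v^1,V\Delta x\rangle\ge\langle\Delta v^1,\Delta u^1\rangle$. Hence

$$\begin{aligned}\|\Delta y\|^2&\le\|\Delta x\|^2-2\langle\Delta v^1,\Delta u^1\rangle+\|\Delta v^1\|^2\\&=\|\Delta x\|^2-\|\Delta u^1\|^2+\|\Delta(v^1-u^1)\|^2.\end{aligned}$$

Adding the corresponding inequality for the second half of the sweep yields (3.1).

For explicit and implicit sweeps we have $\|v\|\le2\|u\|$. Therefore

$$\|G_1(Vx)\|+\|G_2x\|\le(\|v^1\|+\|u^1\|)+(\|v^2\|+\|v^1\|+\|u^2\|)\le8\|u\|,$$

which gives (3.2). □

A point $z\in S$ has the sweep $u=v=0$. If $\|x_0-z\|\le1$, it follows from (3.1) that the iterates and their explicit sweeps satisfy

$$\|x_k-z\|\le1,\qquad\sum_{k\ge0}\|u_k\|^2\le\frac1{1-\ell^2}.\tag{3.3}$$

The next lemma is the main tool for the lower bound. It concerns a linear system that is damped through an operator $W$ and amplified through an operator $Z$. Although this system is not monotone, the method can follow it on a cone where the damping dominates. Put

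$$\kappa=1/\alpha,\qquad\nu=2+2(\kappa+2)^2.$$

**Lemma 3.2** *There is $\delta\in(0,1/4]$, depending only on $\alpha$, with the following property. Suppose that*

$$0<h\le\delta,\qquad(\nu+1)h\le(L-1)\min\{\tau,\lambda\}.\tag{3.4}$$

*Let $B:\mathcal P\to\mathcal P$, $W:\mathcal P\to\mathcal W$ and $Z:\mathcal P\to\mathcal Z$ be bounded linear mappings between real Hilbert spaces such that, for all $p\in\mathcal P$,*

$$\langle Bp,p\rangle=(\kappa+1)\|Wp\|^2-\|Zp\|^2,\tag{3.5}$$

$$\begin{gathered}\|B\|,\ \|W\|^2,\ \|Z\|^2\le\delta h^2,\\ \|WBp\|\le\delta h^2\|Wp\|,\qquad\|ZBp\|\le\delta h^2\|Zp\|.\end{gathered}\tag{3.6}$$

*Put $M=I-B+B^2$. Assume that the points $p_k=M^kp_0$, $0\le k\le n$, lie in the cone*

$$\mathcal K=\{p:\|Zp\|\le\delta h\|Wp\|\}.$$

*Then there are an admissible problem with $A=I$, $T$ linear and $0\in S$, and an initial point $x_0$, such that*

$$\|x_0\|\le2\|p_0\|,\qquad r(x_n)\ge\frac{\|Wp_n\|}{2\min\{\tau,\lambda\}}.$$

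*Proof.* In this proof, $O(a)$ denotes a number or vector of norm at most $Ca$, where $C$ depends only on $\alpha$.

*Step 1. The mapping $T$.* Let $H=H_1=\mathcal P\oplus\mathcal W_{\mathbb C}\oplus\mathcal Z_{\mathbb C}$. The complexifications are regarded as real Hilbert spaces, so $\mathcal W\perp i\mathcal W$ and $\mathcal Z\perp i\mathcal Z$. Define

$$F(p,w,z)=(0,-i\kappa hw,-i\kappa hz),\qquad T=I-F/\tau.$$

Since $F$ is skew, $T$ is pseudocontractive. It is $L$-Lipschitz by (3.4).

With $A=I$, the first line of either method is $y_k=\Lambda x_k$, where $\Lambda=I-\alpha F(I-F)$. This mapping is the identity on $\mathcal P$. On the other two summands it is multiplication by $1+ih-\kappa h^2$, and

$$(1+ih-\kappa h^2)^{-1}=1-ih+(\kappa-1)h^2+O(h^3).\tag{3.7}$$

*Step 2. Prescribed values.* For $p\in\mathcal P$ write $w=Wp$ and $z=Zp$. By (3.6),

$$\|W(M-I)p\|\le2\delta h^2\|w\|,\qquad\|Z(M-I)p\|\le2\delta h^2\|z\|.$$

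Define the linear mapping $e:\mathcal P\to\mathcal W$ by

$$e(p)=-\kappa hw-h^{-1}W(M-I)p=-\kappa hw+O(\delta h\|w\|).\tag{3.8}$$

Next define four linear mappings from $\mathcal P$ to $H$:

$$\begin{aligned}Xp&=(p,\ w/h,\ z/h),\\ \mathsf up&=\big(Bp,\ i(1+h)w+e(p),\ (1-i(\kappa+1))z\big),\\ Yp&=Xp-\mathsf up,\\ \mathsf vp&=Xp-\Lambda^{-1}XMp.\end{aligned}$$

We shall find a monotone $(\nu+1)h$-Lipschitz mapping $G$ such that

$$G(Xp)=\mathsf up,\qquad G(Yp)=\mathsf vp\qquad(p\in\mathcal K).\tag{3.9}$$

By (3.7),

$$\mathsf vp=\big(B(I-B)p,\ \ (i+h)w+e(p)+O(h^2\|w\|),\ \ (i-(\kappa-1)h)z+O(\delta h\|z\|)\big).$$

By (3.5), the symmetric part of $B$ is $\Sigma=(\kappa+1)W^*W-Z^*Z$. Thus

$$\Omega=(B-\Sigma)\oplus ihI\oplus ihI$$

is skew, and $\|\Omega\|\le h$. Put $g_X=\mathsf u-\Omega X$ and $g_Y=\mathsf v-\Omega Y$. Substitution gives

$$\begin{aligned}g_Xp&=\big(\Sigma p,\ \ e(p)+ihw,\ \ (1-i(\kappa+2))z\big),\\ g_Yp&=\big(\Sigma(I-B)p,\ \ e(p)+O(h^2\|w\|),\ \ (2+i)hz+O(\delta h\|z\|)\big).\end{aligned}\tag{3.10}$$

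*Step 3. The interpolation inequalities.* Let $\mathcal G$ consist of the pairs $(Xp,g_Xp)$ and $(Yp,g_Yp)$ with $p\in\mathcal K$. We claim that the quadratic form

$$Q(x,g)=\langle x,g\rangle-\frac{\|g\|^2}{\nu h}$$

is nonnegative on $\mathcal G-\mathcal G$ if $\delta$ is small enough.

Write $Q=Q_1+Q_2+Q_3$ according to the three summands of $H$. The $\mathcal P$-part of a difference always has the form $(d,\Sigma d)$. By (3.5) and (3.6),

$$Q_1=(\kappa+1)\|Wd\|^2-\|Zd\|^2+O(\delta)(\|Wd\|^2+\|Zd\|^2).\tag{3.11}$$

First take two pairs of the same type. By linearity, their difference is $(Xp,g_Xp)$ or $(Yp,g_Yp)$ for some $p\in\mathcal P$. Here $d=p$ or $d=(I-B)p$. In both cases (3.8), (3.10) and (3.11) give

$$\begin{aligned}Q_1&=(\kappa+1)\|w\|^2-\|z\|^2+O(\delta)(\|w\|^2+\|z\|^2),\\ Q_2&=(-\kappa+O(\delta))\|w\|^2.\end{aligned}$$

In the first case, the choice of $\nu$ gives $Q_3=\|z\|^2/(2h)\ge2\|z\|^2$. In the second case, $Q_3=(2+O(\delta))\|z\|^2$. Hence

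$$Q\ge(1-O(\delta))(\|w\|^2+\|z\|^2)\ge0.$$

Now take the difference $(Xp-Yp',\,g_Xp-g_Yp')$ with $p,p'\in\mathcal K$. Put

$$w'=Wp',\qquad z'=Zp',\qquad a=\|w-w'\|,\qquad\rho=(\|w\|^2+\|w'\|^2)^{1/2}.$$

The cone condition gives $\|z\|,\|z'\|\le\delta h\rho$. Since $d=p-p'+Bp'$, we have $Wd=w-w'+O(h^2\rho)$ and $Zd=O(h\rho)$. Therefore

$$Q_1=(\kappa+1)a^2+O(\delta a^2+h^2\rho^2).$$

The $\mathcal W_{\mathbb C}$-parts of $Xp-Yp'$ and $g_Xp-g_Yp'$ are, respectively,

$$\frac{w-w'}h+iw'+O(h\rho)\qquad\text{and}\qquad e(p-p')+ihw+O(h^2\rho).$$

Use (3.8), the orthogonality $\mathcal W\perp i\mathcal W$, and $2\langle w,w'\rangle=\rho^2-a^2$. Since $\nu\ge4$, we obtain

$$\begin{aligned}Q_2&=-\kappa a^2+h\langle w,w'\rangle-\frac h\nu\|w\|^2+O(\delta a^2+ha\rho+h^2\rho^2)\\&\ge-\kappa a^2+\frac h4\rho^2-O(\delta a^2+ha\rho+h^2\rho^2).\end{aligned}$$

The $\mathcal Z_{\mathbb C}$-parts are $O(\delta\rho)$ and $O(\delta h\rho)$, so $Q_3=O(\delta^2h\rho^2)$. Finally, $ha\rho\le\sqrt\delta\,(a^2+h\rho^2)$. Adding the three estimates gives

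$$Q\ge a^2+\frac h4\rho^2-O(\sqrt\delta)(a^2+h\rho^2)\ge0.$$

This proves the claim.

*Step 4. The mapping $U$ and the orbit.* By Lemma 2.4, $\mathcal G$ lies in the graph of a monotone $\nu h$-Lipschitz mapping $G_0$. Then $G=\Omega+G_0$ is monotone and $(\nu+1)h$-Lipschitz. It satisfies (3.9), and in particular $G(0)=0$. Put $U=I-G/\lambda$. By (3.4), the problem is admissible, and $0\in S$.

For $p\in\mathcal K$, (3.9) gives $\mathcal E_G(Xp)=\Lambda^{-1}XMp$. Starting from $x_0=\Lambda^{-1}Xp_0$, we thus obtain

$$x_k=\Lambda^{-1}Xp_k\qquad(0\le k\le n).$$

By (3.6) and (3.7), $\|x_0\|\le2\|p_0\|$ for small $\delta$.

Let $w=Wp_n$. Then $\|Fx_n\|\ge(1-O(h))\|w\|$. Also, $\|G(Xp_n)\|=\|\mathsf up_n\|\ge\|w\|$ and $x_n-Xp_n=O(\|w\|)$, so $\|Gx_n\|\ge(1-O(h))\|w\|$. Since

$$r(x_n)=\frac{\|Gx_n\|}\lambda+\frac{\|Fx_n\|}\tau,$$

the lemma follows. □

## 4. The lower bound

We apply Lemma 3.2 to a system of $m+1$ travelling waves. The slowest has size about one and persists for $n$ iterations. It loses a fixed fraction of its energy on a time scale of about $n^{1/2}$. While it does so, the cone condition allows a faster wave, smaller by a factor of order $h$, to grow. That wave is damped on a time scale of about $n^{1/4}$, and so on. The last wave produces the residual.

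**Theorem 4.1** *There are $c,c'\in(0,1)$, depending only on $L>1$ and $\alpha$, such that*

$$R_n(\tau,\lambda)\ge c\,\Phi_n(c'\min\{\tau,\lambda\})\ge c\,n^{-1/8}$$

*for all $n\ge1$ and all constant stepsizes satisfying (1.2). The bound is realized by problems with $A=I$ and $T$ linear.*

*Proof.* We first describe one wave. Let $\mathcal H$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transforms are supported in $[-1,1]$. Put

$$\|f\|^2=\int(2+\arctan s)f(s)^2\,ds,\qquad|f|_*^2=\int\frac{f(s)^2}{1+s^2}\,ds.$$

We give $\mathcal H$ the Hilbert norm $\|\cdot\|$, and note that $|f|_*\le2\|f\|$. The supremum of the weight $2+\arctan s$ is less than nine times its infimum. Hence a Fourier multiplier of modulus at most $b$ on $[-1,1]$ has norm at most $3b$ on $\mathcal H$.

In particular, $\partial f=-f'$ has norm at most $3$. Integration by parts gives

$$\langle\partial f,f\rangle=\tfrac12|f|_*^2.\tag{4.1}$$

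The operator $\partial$ is also bounded for $|\cdot|_*$. Indeed, on $\mathcal H$ it is convolution with a fixed Schwartz function, and

$$|f(\cdot-t)|_*\le\sqrt{2(1+t^2)}\,|f|_*.$$

Fix an absolute constant $C_0\ge5$ such that $\partial$ has norm at most $C_0-2$ for both norms.

Next we define the system. Take $\delta$ from Lemma 3.2 and put

$$h=\min\Big\{\delta,\frac{L-1}{\nu+1}\Big\}\min\{\tau,\lambda\},\qquad\Gamma=\frac{C_0}\delta\ge4C_0.$$

Then (3.4) holds. Fix $m\ge0$ and let

$$N_0=\Gamma\max\{h^{-2},\theta_m^{-2}\},\qquad N_{j+1}=\Gamma N_j^2\quad(0\le j<m).$$

Thus $N_m\ge N_0^{2^m}\ge\sqrt n$. Let $\epsilon_j=2/N_j^2$ for $j<m$, and let $\epsilon_m=0$. On $\mathcal H$ define

$$B_j=\frac{\partial}{N_j}-\epsilon_jI,\qquad(W_jf)(s)=\frac{f(s)}{\sqrt{2(\kappa+1)N_j(1+s^2)}},\qquad Z_j=\sqrt{\epsilon_j}\,I,$$

where $W_j$ takes values in $L^2(\mathbb R)$. Let $B,W,Z$ be the direct sums of these mappings on $\mathcal P=\mathcal H^{m+1}$.

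Identity (3.5) follows from (4.1). The norm of $B_j$ for either norm on $\mathcal H$ is at most $C_0/N_j$, and so are $\|W_j\|^2$ and $\|Z_j\|^2$. Since $C_0/N_j\le\delta h^2$, condition (3.6) holds.

We construct the orbit backwards from time $n$. Fix once and for all $f\in\mathcal H$ with $\|f\|=1$. The operator $M_j=I-B_j+B_j^2$ is a Fourier multiplier. At a frequency $\omega\in[-1,1]$, its real part is

$$1+\epsilon_j+\epsilon_j^2-\omega^2/N_j^2\ge1+\epsilon_j-N_j^{-2}.$$

Consequently $M_j$ is invertible, and for $0\le k\le n$,

$$\begin{aligned}\|M_j^{-k}f\|&\le3(1+N_j^{-2})^{-k}\le3e^{-k/(2N_j^2)}\qquad(j<m),\\ \|M_m^{-k}f\|&\le3(1-N_m^{-2})^{-k}\le12.\end{aligned}\tag{4.2}$$

On the other hand, $M_{j+1}$ has norm at most $1+2C_0/N_{j+1}\le1+1/(2N_j^2)$ for $|\cdot|_*$. Hence

$$|M_{j+1}^{-k}f|_*\ge e^{-k/(2N_j^2)}|f|_*\qquad(j<m).\tag{4.3}$$

Put

$$q=\frac{\delta|f|_*}{6\sqrt{(\kappa+1)\Gamma}}\,h\le h,\qquad p_k=(p_k^j)_{j=0}^m,\quad p_k^j=q^{m-j}M_j^{k-n}f.$$

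Then $p_{k+1}=Mp_k$, and (4.2) gives $\|p_0\|\le12(1-q^2)^{-1/2}\le14$. For $j<m$ and $0\le k\le n$, (4.2) and (4.3) give

$$\frac{\|Z_jp_k^j\|}{\|W_{j+1}p_k^{j+1}\|}\le\frac{3\sqrt2\,q}{N_j}\cdot\frac{\sqrt{2(\kappa+1)\Gamma}\,N_j}{|f|_*}=\delta h.$$

Since $Z_m=0$, it follows that $p_k\in\mathcal K$. Moreover,

$$\|Wp_n\|\ge\|W_0p_n^0\|=\frac{|f|_*}{\sqrt{2(\kappa+1)\Gamma}}\,q^m\min\{h,\theta_m\}.$$

Observe that $q=c'\min\{\tau,\lambda\}$, where $c'\in(0,1)$ depends only on $L$ and $\alpha$. Lemma 3.2 and (2.1) now yield

$$R_n(\tau,\lambda)\ge\frac{\|Wp_n\|}{56\min\{\tau,\lambda\}}\ge c\,q^{m-1}\min\{q,\theta_m\},$$

where $c$ also depends only on $L$ and $\alpha$. Choose $m=0$ if $q\le\theta_0$. Otherwise choose $m$ with $\theta_m\le q\le\theta_{m+1}$. By Lemma 2.5, the right-hand side is $c\,\Phi_n(q)$. □

**Remark 4.2** The example can be taken in dimension $O(n)$. Let $H_0$ be the span of the points at which $F$ and $G$ are evaluated in computing $x_1,\dots,x_n$ and $r(x_n)$, together with the values obtained. Replace $F$ and $G$ by their compressions to $H_0$. This preserves monotonicity, the Lipschitz bounds, the iterates and $r(x_n)$.

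## 5. The upper bound

We now compare the method with implicit orbits, restarted at dyadic distances from time $n$. The step lengths of an implicit orbit are nonincreasing, as in the analysis of the proximal point method by Brézis and Lions [1].

**Theorem 5.1** *There is $C$, depending only on $L$ and $\alpha$, with the following property. If*

$$t:=700(1+L)\max\{\tau,\lambda\}<1,$$

*then for all $n\ge1$,*

$$R_n(\tau,\lambda)\le C\,\frac{\max\{\tau,\lambda\}}{\min\{\tau,\lambda\}}\,\Phi_n(t).$$

*Proof.* Take an admissible problem and $z\in S$ with $\|x_0-z\|\le1$. By (3.3), $r(x_n)\le2(1+L)$. In view of (3.2), it suffices to show that

$$\|u_n\|\le136\max_{m\ge0}t^m\theta_m.\tag{5.1}$$

For $n<4$ this follows from (3.3). Let $n\ge4$ and $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$ put

$$s_j=n+1-2^j,\qquad E_j=\Big(\sum_{k=s_j}^n\|u_k\|^2\Big)^{1/2}\le2.$$

For $1\le j\le J$, let $\{\xi_k^j\}_{k\ge s_j}$ be the implicit orbit with $\xi^j_{s_j}=x_{s_j}$. Let $b_k^j$ be the pair $u=v$ of its sweep at time $k$. Also put $\xi_k^{J+1}=z$ and $b_k^{J+1}=0$. Define

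$$a_j=\|x_{s_j}-\xi_{s_j}^{j+1}\|,\qquad\beta_k^j=b_k^j-b_k^{j+1},\qquad d_k^j=\|\xi_{k+1}^j-\xi_k^j\|.$$

We sum (3.1) in three ways. Comparing the method with an implicit orbit gives

$$\sum_{k=s_j}^n\|u_k-b_k^j\|^2\le\ell^2E_j^2,\qquad a_j\le\ell E_{j+1}\quad(j<J),\tag{5.2}$$

while $a_J\le1$ by (3.3). Comparing two implicit orbits gives

$$\sum_{k\ge s_j}\|\beta_k^j\|^2\le a_j^2.\tag{5.3}$$

Comparing an implicit orbit with its own shift shows that $d_k^j$ is nonincreasing in $k$, and that

$$\sum_{i\ge k}\|b_{i+1}^j-b_i^j\|^2\le(d_k^j)^2.\tag{5.4}$$

We first bound the step lengths. Let $D_j=d^j_{s_{j-1}}$, so that $D_{J+1}=0$. By (5.3), some $k\in[s_j,s_{j-1})$ satisfies $\|\beta_k^j\|\le2^{-(j-1)/2}a_j$. For this $k$,

$$D_j\le d_k^j\le d_k^{j+1}+\sqrt2\,\|\beta_k^j\|\le D_{j+1}+2\cdot2^{-j/2}a_j.$$

Hence $D_j\le2\sigma_j$, where $\sigma_j=\sum_{l=j}^J2^{-l/2}a_l$.

For $k\ge s_{j-1}$, the Cauchy–Schwarz inequality, (5.3) and (5.4) now give

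$$\|\beta_k^j\|^2=\sum_{i\ge k}\langle\beta_i^j-\beta_{i+1}^j,\ \beta_i^j+\beta_{i+1}^j\rangle\le2a_j(D_j+D_{j+1})\le8\cdot2^{j/2}\sigma_j^2.$$

Since $b_k^i=\sum_{j=i}^J\beta_k^j$, we obtain

$$\|b_k^i\|\le3\sum_{j=i}^J2^{j/4}\sigma_j\le20\sum_{l=i}^J2^{-l/4}a_l\qquad(k\ge s_{i-1}).\tag{5.5}$$

Let $1\le j\le J/2$. Then $s_j\ge s_{2j-1}$, so (5.5) applies with $i=2j$ on $[s_j,n]$. Together with (5.2), this yields

$$\begin{aligned}E_j&\le\ell E_{2j}+2^{j/2}\max_{s_j\le k\le n}\|b_k^{2j}\|\\&\le24\cdot2^{j/2}\Big(2^{-J/4}+\ell\sum_{l=2j}^J2^{-l/4}E_l\Big).\end{aligned}\tag{5.6}$$

It remains to solve this recursion. For $0<\eta\le1/4$ put

$$\Psi(\eta)=\sum_{j=1}^J2^{-\eta j}E_j\le2J.$$

The terms with $j>J/2$ contribute at most $4\eta^{-1}2^{-\eta J/2}$. For the other terms, insert (5.6), interchange the sums, and use

$$\sum_{1\le j\le l/2}2^{j(1/2-\eta)}\le7\cdot2^{l/4-\eta l/2}.$$

Since $2^{-\eta J/2}\le2n^{-\eta/2}$, the result is

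$$\Psi(\eta)\le168\big(\eta^{-1}n^{-\eta/2}+\ell\,\Psi(\eta/2)\big).$$

As $168\ell<1$ and $\Psi$ is bounded, iteration from $\eta=1/4$ gives

$$\ell\,\Psi(1/4)\le2\sum_{m\ge1}(336\ell)^m\theta_m.$$

Finally, (5.6) with $j=1$ gives

$$\|u_n\|\le E_1\le34\big(2\theta_0+\ell\,\Psi(1/4)\big)\le68\sum_{m\ge0}(t/2)^m\theta_m.$$

This proves (5.1). □

**Corollary 5.2** *Fix $L>1$ and $\alpha$. Then*

$$\inf_{0<\tau,\lambda<1/(1+L)}R_n(\tau,\lambda)\asymp n^{-1/8}.$$

*If the constant stepsize $\lambda(n)\in(0,1/(1+L))$ is used for a run of length $n$, then $R_n(\lambda(n),\lambda(n))=O(n^{-1/8})$ if and only if*

$$1/\lambda(n)=O(n^{1/8})\qquad\text{and}\qquad\lambda(n)=O(n^{-1/16}).$$

*Proof.* The terms $m=0,1,2$ in (1.5) are $t^{-1}n^{-1/4}$, $n^{-1/8}$ and $tn^{-1/16}$. All later terms are at most $t^2$. The two conditions are therefore sufficient by Theorem 5.1. They are necessary by Theorem 4.1, using the terms $m=0$ and $m=2$. The first assertion follows from sufficiency and Theorem 4.1. □

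The same order can be reached without knowing $n$ in advance.

**Theorem 5.3** *Apply either method to an admissible problem, using in iteration $k$ the stepsizes*

$$\tau_k=\lambda_k=\frac{(k+1)^{-1/8}}{2(1+L)}.$$

*Then $r(x_n)\le Cn^{-1/8}\|x_0-z\|$ for all $n\ge1$ and $z\in S$, where $C$ depends only on $L$ and $\alpha$.*

*Proof.* By dilation, assume $\|x_0-z\|\le1$. Inequality (3.1) applies to any two sweeps with the same stepsizes, so (3.3) holds with $\ell=1/2$.

Let $s=\lfloor n/2\rfloor$. Let $\{\xi_k\}_{k\ge s}$ be the implicit orbit with these stepsizes and with $\xi_s=x_s$. Denote its pairs by $b_k$ and its step lengths by $d_k$. By (3.1),

$$\|x_n-\xi_n\|\le2(1+L)\lambda_s,\qquad\|\xi_k-z\|\le1,\qquad\sum_{k\ge s}\|b_k\|^2\le1.$$

Let $\tilde b_k$ be the pair of the implicit sweep from $\xi_k$ with stepsize $\lambda_{k+1}$. Let $\gamma_1,\gamma_2$ be the norms of the two components of $\tilde b_k-b_k$. Since $0\le1-\lambda_{k+1}/\lambda_k\le1/(k+1)$, the equations of a sweep give

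$$\gamma_1\le\frac{\|b_k\|}{k+1}+\frac{\gamma_1}2,\qquad\gamma_2\le\frac{\|b_k\|}{k+1}+\frac{\gamma_1+\gamma_2}2.$$

An implicit sweep is nonexpansive by (3.1). Hence

$$d_{k+1}\le d_k+\gamma_1+\gamma_2\le d_k+\frac{6\|b_k\|}{k+1}.$$

Some $k\in[s,n]$ satisfies $d_k\le\sqrt2\,\|b_k\|\le2/\sqrt n$. Summing from this $k$ and using the Cauchy–Schwarz inequality, we get $d_n\le14/\sqrt n$. Therefore

$$\|b_n\|^2\le\|\xi_n-z\|^2-\|\xi_{n+1}-z\|^2\le2d_n\le28/\sqrt n.$$

By (3.2) and the Lipschitz continuity of $r$,

$$r(x_n)\le\frac{8\|b_n\|}{\sqrt\alpha\,\lambda_n}+4(1+L)^2\lambda_s\le Cn^{-1/8}.\qquad□$$

**Remark 5.4** For fixed $t$, Lemma 2.5 gives $\Phi_n(t)\asymp(\log n)^{-\log_2(1/t)}$ as $n\to\infty$. By Theorem 4.1, no fixed pair of stepsizes in (1.2) has a polynomial worst-case last-iterate rate. Such a pair does give $\min_{k\le n}r(x_k)=O(n^{-1/2})$, by (3.2) and (3.3).

**Remark 5.5** Theorem 4.1 concerns the last iterate of (1.3) and (1.4), with $L>1$ and with stepsizes that are constant during the run. We do not know whether stepsizes that vary during the run can improve on $n^{-1/8}$.
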